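# A sharp threshold for accelerated fixed-point computation with asymptotically nonexpansive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a nonexpansive self-mapping of the unit ball of $\ell^2$, the best fixed-point residual that $N$ evaluations can guarantee has order $1/N$. We study how much of this rate survives when one only knows that $\operatorname{Lip}(S^n)\le 1+\theta_n$. If $\theta_n$ decreases to zero, we prove that the rate $O(1/N)$ is attainable if and only if $\theta_n=O(\log\log n/\log n)$. If $\theta_n\equiv\theta$, we prove that the optimal exponent of $1/N$ is $1-(2+o(1))\theta/\log(1/\theta)$ as $\theta\to0$. The upper bounds come from a deterministic method that does not know $\{\theta_n\}$, and the lower bounds hold for all randomized methods. Only evaluations of $S$ are counted. The same expansion gives the optimal Hölder exponent of retractions onto fixed-point sets of uniformly $(1+\theta)$-Lipschitzian mappings on bounded closed convex sets in Hilbert spaces. We also obtain a dimension-free polynomial rate for uniformly $k$-Lipschitzian mappings on such sets whenever $k<\pi/2$.

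**Keywords:** asymptotically nonexpansive mapping; uniformly Lipschitzian mapping; fixed-point residual; oracle complexity; Hölder retraction

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 68Q17

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $S:C\to C$ is a mapping with fixed-point set $\operatorname{Fix}(S)$. We consider the condition

$$\operatorname{Lip}(S^n)\le 1+\theta_n,\qquad \forall n\ge1, \tag{1.1}$$

where $\theta_n\ge0$. The mapping is *asymptotically nonexpansive* if $\theta_n\to0$, and *uniformly $k$-Lipschitzian* if $1+\theta_n\equiv k$. When $C$ is bounded, Goebel and Kirk [2] proved that mappings of the first kind have fixed points. For the second kind, Lifshitz [3] proved this for $k<\sqrt2$. Recently, Ma [4] reached the sharp range $k<\pi/2$; see also [5].

Many algorithms for asymptotically nonexpansive mappings follow Schu [6] and apply $S^n$ at the $n$th step. Extending a method of Cai, Shehu and Iyiola [7], Ceng, Zhu and Yin [1] used the update

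$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[\alpha_nf(x_n)+(I-\alpha_n\mu F)S^nz_n]. \tag{1.2}$$

Here $z_n$ is produced by steps for a system of equilibrium problems and a variational inequality. They proved strong convergence to a distinguished common solution, under hypotheses that include $\theta_n/\alpha_n\to0$ and $S^nx_n-S^{n+1}x_n\to0$. No rate is given. When $\sum\theta_n<\infty$, explicit bounds for Schu's iteration are due to Kohlenbach and Lambov [8] and Kohlenbach and Leuştean [9]. In Hilbert spaces they give a residual $\|Sx-x\|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations, which means $O(\varepsilon^{-4})$ evaluations of $S$.

For nonexpansive mappings, in contrast, Halpern's iteration has residual $O(1/N)$ after $N$ evaluations [10, 11], and this order is optimal [12]. For general $k$-Lipschitz mappings with $k>1$, the guarantees for Halpern-type methods stop at a positive residual [13, 14]. Diakonikolas [13] asked which classes between these two admit efficient algorithms, and obtained the rate $O(1/N)$ for mappings whose expansion is controlled by their residual.

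We study this question for the classical condition (1.1). Put

$$\gamma(\theta)=\frac{\theta}{\log(1/\theta)}\quad(0<\theta<1),\qquad \gamma(0)=0.$$

Let $E_N$ be the smallest residual that $N$ evaluations can guarantee for self-mappings of the unit ball of $\ell^2$ satisfying (1.1). If $\theta_n$ decreases to zero and $\delta\in(0,1)$, then for all large $N$ we prove

$$\tfrac1{128}\,N^{-1+(2-\delta)\gamma(\theta_N)}\le E_N\le A_\delta\,N^{-1+(2+\delta)\gamma(\theta_p)},\qquad p=\lceil N^{1-\delta}\rceil . \tag{1.3}$$

The same bounds hold for constant sequences that are small enough in terms of $\delta$. Thus the rate $O(1/N)$ is lost for uniformly $k$-Lipschitzian mappings as soon as $k>1$. For $\theta_n$ decreasing to zero, it is kept exactly when $\theta_n=O(\log\log n/\log n)$.

Section 2 describes the oracle model and the tools. Section 3 proves (1.3), followed by the results on Hölder retractions and on the range $k<\pi/2$. Section 4 gives examples, including an application to (1.2), and Section 5 concludes.

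## 2. Preliminaries

Let $\mathbb B$ be the closed unit ball of real $\ell^2$. An *$N$-query method* adaptively evaluates $S$ at no more than $N$ points of its domain and returns a point $z$ of that domain. It may be randomized, and all other computations are free. For a given sequence $\{\theta_n\}$, define

$$E_N=\inf_{\text{methods}}\ \sup_S\ \mathbb E\|Sz-z\|,$$

where $S:\mathbb B\to\mathbb B$ ranges over the mappings satisfying (1.1).

If a finitely supported random vector $X$ in $H$ has mean $\bar X$, then

$$\mathbb E\|w-X\|^2=\|w-\bar X\|^2+\mathbb E\|X-\bar X\|^2,\qquad\forall w\in H. \tag{2.1}$$

Given integers $p,h,K\ge1$, let $\mathcal P_K$ be the family of integers $ip+j$ with $1\le i\le K$ and $0\le j\le Kh$, counted with multiplicity. Its members lie in $[p,K(p+h)]$. We write $\mathbb E_{n\in\mathcal P_K}$ for the average over this family.

**Lemma 2.1.** *If $n'\in\mathcal P_{K'}$ and $0\le f\le b$ at the arguments involved, then*

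$$|\mathbb E_{n\in\mathcal P_K}f(n\pm n')-\mathbb E_{n\in\mathcal P_K}f(n)|\le 2bK'/K.$$

*Proof.* Write $n'=i'p+j'$. Translation by $\pm(i',j')$ moves at most the fraction $i'/K+j'/(Kh+1)\le 2K'/K$ of the index rectangle outside itself. □

The next lemma describes the classical Gaussian embedding, which goes back to Schoenberg [15].

**Lemma 2.2.** *There are a separable Hilbert space $F$ and a smooth mapping $\varphi:\ell^2\to F$ with $\langle\varphi(y),\varphi(y')\rangle=e^{-\|y-y'\|^2/2}$. For each $y$, the derivative $D\varphi(y)$ is a linear isometry whose range is orthogonal to the unit vector $\varphi(y)$, and $\|D^2\varphi(y)\|\le2$.*

*Proof.* Take $\varphi(y)=e^{-\|y\|^2/2}\bigoplus_{i\ge0}y^{\otimes i}/\sqrt{i!}$. Differentiating the kernel at $y=y'$ gives the assertions on $D\varphi$, together with $\|D^2\varphi(y)[u,v]\|^2=\|u\|^2\|v\|^2+2\langle u,v\rangle^2$. □

We need the known $1/N$ lower bound for a mapping with a constant iterate. The proof uses the usual chain construction and random hiding of directions; compare [12, 16].

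**Lemma 2.3.** *Let $n=N+1$. For every $N$-query method whose queries and output $y$ lie in $7\mathbb B$, there is a nonexpansive $T:\ell^2\to\mathbb B$ such that $T^n$ is constant and $\|Ty-y\|\ge1/(2n)$ with probability at least $1/2$.*

*Proof.* Put $\tau=n^{-3/2}/2$ and $c(t)=\min\{(t-\tau)_+,n^{-1/2}\}$. For orthonormal $f_1,\dots,f_n$, define

$$Ty=n^{-1/2}f_1+\sum_{l=1}^{n-1}c(\langle y,f_l\rangle)f_{l+1}.$$

This mapping is nonexpansive, has range in $\mathbb B$, and has constant $n$th iterate. Set $c_0=n^{-1/2}$ and $c_l=c(\langle y,f_l\rangle)$. Then $|\langle Ty-y,f_l\rangle|\ge c_{l-1}-c_l-\tau$. If $c_n=0$, summation and the Cauchy–Schwarz inequality give $\|Ty-y\|\ge1/(2n)$.

Choose the $f_l$ independently and uniformly from $n$ disjoint blocks of $D$ standard basis vectors. Run the method, but answer its $i$th query $y_i$ with the sum truncated to $l<i$. Call the output $y_n$. Then $y_i$ is independent of $f_i,\dots,f_n$, and has at most $49/\tau^2$ coordinates of modulus above $\tau$.

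For $D\ge98n^2/\tau^2$, with probability at least $1/2$ we therefore have $|\langle y_i,f_l\rangle|\le\tau$ for all $l\ge i$. On this event the run agrees with the true run, and $c_n=0$ at the output. Averaging over the choices of $(f_l)$ gives one suitable $T$. □

## 3. Main results

We begin with the upper bound. For an integer $h\ge1$, measure the displacement of $x$ over time $h$ by

$$r_h(x)=\max\Big\{\|S^hx-x\|,\ \frac1h\sum_{j=0}^{h-1}\|S^jx-x\|\Big\}.$$

Thus $r_1(x)$ is the residual. The following procedure shortens $h$ while almost preserving the speed $r_h(x)/h$. It smooths an orbit into a slowly moving path, and then averages until that path is again close to an orbit.

**Algorithm 3.1.** **Initial step:** Given $x\in C$ and integers $p,q\ge1$, $\Lambda\ge2$, $h\ge h'\ge1$, set

$$K_l=\Lambda^{2(q+1-l)}\quad(0\le l\le q+1),\qquad \mathcal T=K_0(p+h)+\mathcal P_{K_0}.$$

Let $[t]$ be the least multiple of $\lceil h/\Lambda\rceil$ that is at least $t$.

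*Step 1.* For $t\in\mathcal T$, compute $\tilde\xi_q(t)$ from

$$\tilde\xi_0(t)=\frac1h\sum_{j=0}^{h-1}S^{[t]+j}x,\qquad \tilde\xi_l(t)=\mathbb E_{n\in\mathcal P_{K_l}}S^n\tilde\xi_{l-1}([t]-n).$$

*Step 2.* Among the points $S^p\tilde\xi_q(t)$, $t\in\mathcal T$, return a point $x'$ minimizing $r_{h'}$.

The $l$th path is defined for $t\ge t_l:=p+(K_1+\dots+K_l)(p+h)$. Since $\min\mathcal T\ge t_{q+1}$, the procedure is well defined.

**Lemma 3.2.** *Algorithm 3.1 needs at most $\Lambda^{32q^2}(p+h)$ evaluations. Suppose that $1\le k\le\sqrt2$ and $\operatorname{Lip}(S^n)\le k$ for all $n\ge p$. Put $\omega=\sqrt{k^2-1}$. Then*

$$r_{h'}(x')\le\Big(k^{q+1}\frac{h'}h+12\omega^q+\frac{23qk^{q+2}}\Lambda\Big)r_h(x), \tag{3.1}$$

*and $\|x'-u\|\le k^{q+2}\|x-u\|$ for every $u\in\operatorname{Fix}(S)$.*

*Proof.* The last assertion follows from convexity of balls. We treat the others in four parts.

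**Aspect 1.** *The cost.* For $K\le K_0$, a translate of $\pm\mathcal P_K$ consists of $K$ intervals of length $Kh$. Hence $[\cdot]$ takes at most $K(K\Lambda+2)\le K_0^3$ values on it. The recursion therefore involves at most $2K_0^{3(q+1)}$ points $\tilde\xi_l(t)$. It suffices to compute $K_0(p+h)$ iterates of each, and $3K_0(p+h)$ iterates of $x$. The total is at most $K_0^{3q+5}(p+h)\le\Lambda^{32q^2}(p+h)$.

**Aspect 2.** *Removal of the rounding.* Put $r=r_h(x)$ and $b=k^{q+2}r$. Define $\xi_l$ by the recursion in Step 1 with $[t]$ replaced by $t$. Since $\xi_0(t+1)-\xi_0(t)=(S^{t+h}x-S^tx)/h$, induction gives, for $t\ge t_l$,

$$\|\xi_l(t+1)-\xi_l(t)\|\le k^{l+1}r/h,\qquad \|\xi_l(t)-S^tx\|\le k^{l+1}r. \tag{3.2}$$

As $0\le[t]-t\le h/\Lambda$, another induction gives

$$\|\tilde\xi_l(t)-\xi_l(t)\|\le(l+1)k^{l+1}r/\Lambda. \tag{3.3}$$

**Aspect 3.** *The paths approach orbits.* Write $\mathbb E_t$ for the average over $\mathcal T$, and set

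$$\eta_l^2=\max_{n'\in\mathcal P_{K_{l+1}}}\mathbb E_t\|S^{n'}\xi_l(t-n')-\xi_l(t)\|^2\qquad(0\le l\le q).$$

By (3.2), $\eta_0\le(k^2+k)r\le4r$. Fix $l\ge1$ and let

$$V(t)=\mathbb E_{n\in\mathcal P_{K_l}}\|S^n\xi_{l-1}(t-n)-\xi_l(t)\|^2.$$

Applying (2.1) with $w=\xi_{l-1}(t)$ and with $w=S^tx$, we get $\mathbb E_tV(t)\le\eta_{l-1}^2$ and $k^2V(t)\le b^2$.

For $t\in\mathcal T$ and $n'\in\mathcal P_{K_{l+1}}$, take $w=S^{n'}\xi_l(t-n')$ and $f(n)=\|w-S^n\xi_{l-1}(t-n)\|^2$. By (3.2), $f\le4b^2$. Thus (2.1), Lemma 2.1 and $\operatorname{Lip}(S^{n'})\le k$ yield

$$\begin{aligned}\|w-\xi_l(t)\|^2+V(t)&=\mathbb E_{n\in\mathcal P_{K_l}}f(n)\\&\le\mathbb E_{n\in\mathcal P_{K_l}}f(n+n')+8b^2/\Lambda^2\\&\le k^2V(t-n')+8b^2/\Lambda^2 .\end{aligned}$$

Average over $t$ and apply Lemma 2.1 to $k^2V$. This gives $\eta_l^2\le\omega^2\eta_{l-1}^2+10b^2/\Lambda^2$, and hence

$$\eta_q\le4\omega^qr+\sqrt{10q}\,b/\Lambda. \tag{3.4}$$

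**Aspect 4.** *Selection of the point.* Put $y_t=S^p\xi_q(t)$ and $e_j(t)=\|S^jy_t-\xi_q(t+p+j)\|$ for $0\le j\le h$. We have $p+j\in\mathcal P_1$ and $e_j\le2b$. Lemma 2.1 gives $\mathbb E_te_j(t)^2\le\eta_q^2+8b^2/K_0$, so $\mathbb E_te_j(t)\le\eta_q+3b/\Lambda$. By (3.2),

$$r_{h'}(y_t)\le k^{q+1}r\frac{h'}h+e_0(t)+e_{h'}(t)+\frac1{h'}\sum_{j<h'}e_j(t).$$

For some $t$, the right side is at most $k^{q+1}rh'/h+3\eta_q+9b/\Lambda$. By (3.3), replacing $y_t$ with $S^p\tilde\xi_q(t)$ adds at most $2(q+1)b/\Lambda$. Now (3.1) follows from (3.4), since $3\sqrt{10q}+9+2(q+1)\le23q$. □

Fix $\delta\in(0,1)$ and a budget $N$. Put $m=\lceil400/\delta\rceil$, $q=2m+2$ and $p=\lceil N^{1-\delta}\rceil$. For an integer $M\ge2$, an *$M$-step* replaces a pair $(x,h)$ by $(x',h')$, using Algorithm 3.1 with

$$h'=\lceil h/M^m\rceil,\qquad\Lambda=qM^{m+1}.$$

The constants $c_0\in(0,1]$ and $N_0\ge4$ below depend only on $\delta$ and are chosen in the proof of Theorem 3.4.

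**Algorithm 3.3.** **Initial step:** Let $x_0\in C$. If $N<N_0$, return $S^px_0$. Otherwise set $(v_0,h_0)=(S^px_0,\lceil c_0N\rceil)$ and $j_*=\lfloor\log_2\log_2N\rfloor$.

*Step 1.* For $j=1,\dots,j_*$, start from $(v_{j-1},h_{j-1})$ and perform $\ell_j=\lceil(\log_2N)/(mj)\rceil$ successive $2^j$-steps. Call the pair after the first step $(v_j,h_j)$. The last pair has the form $(z_j,1)$.

*Step 2.* Return a point $z\in\{z_1,\dots,z_{j_*}\}$ minimizing $N\|Sz-z\|+\|z-x_0\|$.

**Theorem 3.4.** *For each $\delta\in(0,1)$ there are $A_\delta,\bar\theta(\delta)>0$ with the following property. Algorithm 3.3 uses at most $N$ evaluations. If $\operatorname{Fix}(S)\ne\emptyset$, $0\le\theta\le\bar\theta(\delta)$ and $\operatorname{Lip}(S^n)\le1+\theta$ for all $n\ge N^{1-\delta}$, then*

$$N\|Sz-z\|+\|z-x_0\|\le A_\delta N^{(2+\delta)\gamma(\theta)}\operatorname{dist}(x_0,\operatorname{Fix}(S)). \tag{3.5}$$

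*Proof.* Take $\bar\theta(\delta)\le1/10$ and put $k=1+\theta$. The case $N<N_0$ is covered by enlarging $A_\delta$.

**Aspect 1.** *The budget.* By Lemma 3.2, an $M$-step costs at most $M^B(p+h)$, where $B$ depends only on $\delta$. In round $j$, the value of $h$ after $i$ steps is at most $c_0N2^{-i-j(j-1)/2}+1$. The total cost is therefore at most

$$p+j_*+2c_0N\sum_{j\ge1}2^{Bj-j(j-1)/2}+(p+1)\sum_{j\le j_*}2^{Bj}\ell_j .$$

Choose $c_0$ so that the third term is at most $N/2$. The other terms are $O(N^{1-\delta}(\log N)^{B+1})$, so their sum is at most $N/2$ for $N\ge N_0$.

**Aspect 2.** *The loss in one step.* Fix $u\in\operatorname{Fix}(S)$ and put $R=\|x_0-u\|$. Initially $\|v_0-u\|\le kR$ and $r_{h_0}(v_0)/h_0\le2kR/(c_0N)$. If $M\omega^2\le1$, then $\omega^q\le M^{-m-1}$ and $k\le e^{1/(2M)}$. By Lemma 3.2, an $M$-step then multiplies both $r_h(x)/h$ and $\|x-u\|$ by at most

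$$k^{2m+4}(1+35/M)\le e^{(m+37)/M}. \tag{3.6}$$

**Aspect 3.** *The total loss.* Let $j\le j_*$ be the largest index with $2^j\omega^2\le1$. The steps leading to $v_{j-1}$ have $M=2,4,\dots,2^{j-1}$, so they contribute a factor at most $e^{m+37}$.

If $j=j_*$, then $\ell_j\le3\cdot2^j$, and round $j$ contributes at most $e^{3(m+37)}$. If $j<j_*$, then $2^{-j}<2\omega^2\le5\theta$. By the left side of (3.6), round $j$ then contributes at most

$$\exp\Big[(2m+179)\,\theta\Big(1+\frac{\log N}{m\log(1/(5\theta))}\Big)\Big].$$

Since $(2m+179)/m\le2+\delta/2$, this is at most $e^{2m+179}N^{(2+\delta)\gamma(\theta)}$ once $\bar\theta(\delta)$ is small enough. As $u$ was arbitrary, (3.5) holds for $z_j$, and therefore for $z$. □

We turn to the lower bound. We embed $\ell^2$ so that short distances are magnified, by adding oscillations at many scales as in Assouad's construction [17]. An extra variable $s$ switches the fine oscillations off. The hard mapping will reverse the sign of $s$, so its approximate fixed points must lie where the oscillations are on. The model for this mechanism is Ahlfors's bi-Lipschitz reflection in a quasicircle [18].

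Fix $0<a\le1/2$, an integer $J\ge1$ and a large number $K$. Set

$$\kappa=\sqrt{1+a^2},\quad \mu=\frac1{\log K},\quad\nu=\frac a{K^4},\quad\lambda_j=\nu^j,\quad\sigma_j=K\lambda_j,\quad\varepsilon_j=\frac{a\lambda_j}K=K^2\sigma_{j+1}.$$

Let $w_j(u)=a\lambda_j\varphi(u/\lambda_j)$ and $V_j(u)=D\varphi(u/\lambda_j)$. By Lemma 2.2,

$$\|w_j\|=a\lambda_j,\quad Dw_j=aV_j,\quad V_j^*V_j=I,\quad V_j^*w_j=0,\quad\|DV_j\|\le2/\lambda_j. \tag{3.7}$$

Consider the Hilbert sum $\mathcal H=\ell^2\oplus F^J\oplus\mathbb R^J$ and the box $\Sigma=\prod_{j=1}^J[-\sigma_j,\sigma_j]$. Write $|s|=\max_j|s_j|$, while $\|s\|$ is the Euclidean norm. Let $\chi_j$ equal $1$ on $[0,\sigma_j/4]$, vanish on $[\sigma_j/2,\infty)$, and be affine in between. Define $\iota:\ell^2\times\Sigma\to\mathcal H$ by

$$\iota(y,s)=\big(y,\ (\chi_j(|s|)\,w_j(\kappa^{j-1}y))_{j=1}^J,\ s\big).$$

For large $K$ we have $\|\iota(y,s)\|^2\le\|y\|^2+1$.

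We next construct a left inverse $(\hat y,\hat s)$ of $\iota$. Let $x=(z,s)$ with $z=(z_0,\dots,z_J)$ and $s\in\Sigma$. Starting from $u_0=z_0$, define

$$e_j=z_j-w_j(u_{j-1}),\qquad u_j=\kappa u_{j-1}+\frac a\kappa V_j(u_{j-1})^*e_j\qquad(1\le j\le J).$$

The vector $y_j=\kappa^{-j}u_j$ estimates $y$ from the first $j$ scales. To decide how many scales to use, put

$$D_0=0,\qquad D_j=\max_{i\le j}\|e_i\|,\qquad d=\min_{0\le j\le J}\max\{D_j,\varepsilon_j\}\in[\varepsilon_J,\varepsilon_0].$$

With $g_j(t)=\min\{1,(\mu\log(\varepsilon_j/t))_+\}$, set

$$\hat y(x)=y_0+\sum_{j=1}^Jg_j(d)(y_j-y_{j-1}).$$

Define $\rho:[-1,1]\times\mathbb R\to[-1,1]$ by

$$\rho(v,t)=\begin{cases}v,&t\le0,\\ v\cos t,&0\le t\le\pi/2,\\ \min\{t-\pi/2,1\},&t\ge\pi/2.\end{cases}$$

It is nonexpansive for the Euclidean metric, because $\cos^2t+v^2\sin^2t\le1$. Set

$$\Delta=d-\frac{4a|s|}K,\qquad\hat s_j(x)=\sigma_j\,\rho\Big(\frac{s_j}{\sigma_j},\frac{12\Delta}{K\sigma_j}-3\Big).$$

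Then

$$\hat s_j=s_j\ \text{ if }\Delta\le K\sigma_j/4,\qquad \hat s_j=\sigma_j\ \text{ if }\Delta\ge K\sigma_j/2. \tag{3.8}$$

Extend $\hat y$ and $\hat s$ to $\mathcal H$ by first projecting $s$ onto $\Sigma$. The point of the next lemma is that the constant $L$ does not depend on $J$.

**Lemma 3.5.** *There are absolute constants $c_1,K_*$ such that, for $K\ge K_*$, the number $L=\kappa(1+c_1\mu a^2)^{1/2}$ is at most $2$ and the following hold.*

*(i) $\hat y(\iota(y,s))=y$ and $\hat s(\iota(y,s))=s$.*

*(ii) If $U:\ell^2\to\ell^2$ is nonexpansive and $1/2\le|\beta|\le1$, then $x\mapsto\iota(U\hat y(x),\beta\hat s(x))$ is $L$-Lipschitz on $\mathcal H$. If instead $U$ is constant and $|\beta|\le1/2$, this mapping is nonexpansive.*

*(iii) If $0<t\le(\nu/\kappa)^J$, $\|y-y'\|\ge t$ and $|s|,|s'|\le\sigma_J/4$, then $\|\iota(y,s)-\iota(y',s')\|\ge\kappa^Jt/2$.*

*Proof.* **Aspect 1.** *Assertions (i) and (iii).* At $x=\iota(y,s)$, induction and (3.7) give $e_j=(\chi_j(|s|)-1)w_j(\kappa^{j-1}y)$ and $u_j=\kappa^jy$. Hence $\hat y=y$.

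If all $\chi_j(|s|)$ equal $1$, then $\Delta\le d=\varepsilon_J\le K\sigma_J/4$. Otherwise let $j$ be the first index with $\chi_j(|s|)<1$. Then $|s|>\sigma_j/4$, and

$$d\le\max\{D_j,\varepsilon_j\}\le a\lambda_j<4a|s|/K,$$

so $\Delta<0$. In both cases (3.8) gives $\hat s=s$.

In (iii), all the cutoffs equal $1$, and $\kappa^{j-1}t\le\lambda_j$. We use $1-e^{-v}\ge v/2$ on $[0,1]$ and the identity

$$1+a^2\sum_{j=1}^\ell\kappa^{2(j-1)}=\kappa^{2\ell}. \tag{3.9}$$

The squared distance is at least

$$t^2+\sum_{j=1}^J2a^2\lambda_j^2\big(1-e^{-\kappa^{2(j-1)}t^2/(2\lambda_j^2)}\big)\ge\tfrac12\kappa^{2J}t^2 .$$

For (ii), it suffices to let $x=(z,s)$ move along a segment with $s\in\Sigma$. All the quantities above are Lipschitz functions of the parameter, with values in Hilbert spaces. They are therefore simultaneously differentiable almost everywhere, and it suffices to estimate their derivatives there. We denote these by dots. At such a point, a finite maximum or minimum has the same derivative as any function attaining it. Below, $c$ denotes absolute constants, and $K$ is large enough that $\mu\le1/2$.

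**Aspect 2.** *We claim that $d\le\varepsilon_j$ implies*

$$D_j\le d\qquad\text{and}\qquad\|\dot u_j\|^2+\mu\dot d^2\le(1+c\mu a^2)\|\dot z\|^2. \tag{3.10}$$

Writing $V=V_i(u_{i-1})$, we obtain from (3.7)

$$\dot e_i=\dot z_i-aV\dot u_{i-1},\qquad \Big\|\dot u_i-\frac{\dot u_{i-1}+aV^*\dot z_i}\kappa\Big\|\le\frac{2a\|e_i\|}{\lambda_i}\|\dot u_{i-1}\|.$$

For any vectors $u,v$, the cross terms cancel in

$$\|u+aV^*v\|^2+\|v-aVu\|^2\le\kappa^2(\|u\|^2+\|v\|^2).$$

Consequently, the quantities

$$W_i=\|\dot u_i\|^2+\kappa^{-2}\sum_{1\le l\le i}\|\dot e_l\|^2+\sum_{l>i}\|\dot z_l\|^2$$

satisfy $W_0=\|\dot z\|^2$ and $W_i\le(1+2a\|e_i\|/\lambda_i)^2W_{i-1}$. If $D_i\le\varepsilon_i$, then $\sum_{l\le i}\|e_l\|/\lambda_l\le2a/K$. Therefore

$$D_i\le\varepsilon_i\quad\Longrightarrow\quad W_i\le e^{8a^2/K}\|\dot z\|^2. \tag{3.11}$$

Let $i_0$ be the smallest index attaining the minimum that defines $d$. If $d\le\varepsilon_j$, then $i_0\ge j$, so $D_j\le D_{i_0}\le d$. In particular, (3.11) applies to $j$, which settles the case $\dot d=0$.

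Otherwise $|\dot d|\le\|\dot e_i\|$ for some $1\le i\le i_0$. Minimality of $i_0$ gives $D_{i_0-1}\le d<\varepsilon_{i_0-1}$, so (3.11) also applies to $i-1$. If $i\le j$, then $\|\dot u_j\|^2+\mu\dot d^2\le W_j$. If $i>j$, then

$$\|\dot u_j\|^2+\mu\dot d^2\le\|\dot u_j\|^2+2\mu\|\dot z_i\|^2+2\mu a^2\|\dot u_{i-1}\|^2\le W_j+2\mu a^2W_{i-1}.$$

This proves (3.10).

**Aspect 3.** *The derivative of $\hat y$.* Let $\ell$ be the least index in $\{1,\dots,J\}$ with $d\ge\varepsilon_\ell/K$. Then $d\le\varepsilon_{\ell-1}$. Near the point under consideration, $g_j(d)=1$ for $j<\ell$ and $g_j(d)=0$ for $j>\ell$. With $g=g_\ell(d)$, we get

$$\kappa^{\ell-1}\dot{\hat y}=v+\dot g\,(\kappa^{-1}u_\ell-u_{\ell-1}),\qquad v=(1-g)\dot u_{\ell-1}+g\kappa^{-1}\dot u_\ell .$$

If $d>\varepsilon_\ell$, then $g=\dot g=0$. Otherwise (3.10) applies to $\ell$, and

$$\|\kappa^{-1}u_\ell-u_{\ell-1}\|\le a\|e_\ell\|\le ad,\qquad|\dot g|\le\mu|\dot d|/d.$$

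In either case, convexity and (3.10) give $\|v\|^2+\mu\dot d^2\le(1+c\mu a^2)\|\dot z\|^2$. Moreover,

$$\kappa^{2(\ell-1)}\|\dot{\hat y}\|^2\le(\|v\|+\mu a|\dot d|)^2\le(1+2\mu a^2)\Big(\|v\|^2+\frac\mu2\dot d^2\Big).$$

It follows that

$$\kappa^{2(\ell-1)}\|\dot{\hat y}\|^2+\frac\mu2\dot d^2\le(1+c\mu a^2)\|\dot z\|^2. \tag{3.12}$$

**Aspect 4.** *The variable $\hat s$.* The intervals $[K\sigma_j/4,K\sigma_j/2]$ are disjoint, so at most one coordinate of $\hat s$ depends locally on $\Delta$. Hence

$$\|\dot{\hat s}\|^2\le\|\dot s\|^2+144K^{-2}\dot\Delta^2,\qquad \dot\Delta^2\le2\dot d^2+32a^2K^{-2}\|\dot s\|^2.$$

For large $K$, this gives

$$(1+16a^2/K^2)\|\dot{\hat s}\|^2\le(1+c\mu a^2)\|\dot s\|^2+\frac\mu2\dot d^2. \tag{3.13}$$

We also claim that $|\hat s|\ge\sigma_{\ell+1}$ when $\ell<J$. If $\Delta\ge K\sigma_{\ell+1}/2$, this follows from (3.8). Otherwise, since $d\ge\varepsilon_\ell/K=K\sigma_{\ell+1}$, we have $4a|s|/K>K\sigma_{\ell+1}/2$. Thus $|s|>\sigma_{\ell+1}$, and $|s|=|s_i|$ for some $i\le\ell$. As $\Delta\le K\sigma_i/4$, we have $\hat s_i=s_i$, which proves the claim.

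**Aspect 5.** *Assertion (ii).* Let $1/2\le|\beta|\le1$. By Aspect 4, $\chi_j(|\beta\hat s|)=0$ for $j>\ell$. At most one cutoff has nonzero derivative, and its slope is at most $4/\sigma_j$. Since $V_j^*w_j=0$, the derivatives of a cutoff and of its oscillation contribute orthogonally. By (3.7) and (3.9), the squared speed of $\iota(U\hat y,\beta\hat s)$ is at most

$$\kappa^{2\ell}\|\dot{\hat y}\|^2+\beta^2(1+16a^2/K^2)\|\dot{\hat s}\|^2 .$$

By (3.12) and (3.13), this is at most $L^2\|\dot x\|^2$ for a suitable absolute $c_1$. Increase $K_*$ so that $c_1\mu\le1$; then $L\le2$. If $U$ is constant and $|\beta|\le1/2$, the first term is absent and the second is at most $L^2\|\dot x\|^2/4$. □

**Theorem 3.6.** *Let $\delta\in(0,1)$. After decreasing $\bar\theta(\delta)$ if necessary, the following holds for $0\le\theta\le\bar\theta(\delta)$ and $N\ge1$. For every randomized $N$-query method there is $S:\mathbb B\to\mathbb B$ with*

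$$\operatorname{Lip}(S^i)\le1+\theta\quad(1\le i\le N),\qquad\operatorname{Lip}(S^i)\le1\quad(i>N),$$

*for which the output satisfies $\|Sz-z\|\ge\frac1{64}N^{-1+(2-\delta)\gamma(\theta)}$ with probability at least $1/2$.*

*Proof.* Lemma 2.3 covers $\theta=0$, so let $\theta>0$.

**Aspect 1.** *The parameters.* Fix $K\ge K_*$ with $2/(1+c_1\mu)>2-\delta$, and put $a^2=2\log(1+\theta)/(1+c_1\mu)$. Then $L\le1+\theta$. As $\theta\to0$,

$$\zeta:=\frac{\log\kappa}{\log(\kappa/\nu)}\sim\frac{a^2/2}{\log(1/a)}\sim\frac{2\gamma(\theta)}{1+c_1\mu}.$$

For small $\theta$ we thus have $a\le1/2$ and $\zeta\ge(2-\delta)\gamma(\theta)$. Put $n=N+1$, and let $J\ge0$ be the largest integer with $(\kappa/\nu)^J\le2n$. Then $\kappa^J\ge N^\zeta/2$. If $J=0$, Lemma 2.3 again suffices, so assume $J\ge1$.

**Aspect 2.** *The mapping.* For $T$ as in Lemma 2.3 and $\beta=2^{-1/n}$, define

$$S_Tx=\iota(T\hat y(x),-\beta\hat s(x)),\qquad Qx=\iota(\hat y(x),\hat s(x)).$$

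By Lemma 3.5(i), $S_T^ix=\iota(T^i\hat y(x),(-\beta)^i\hat s(x))$. By Lemma 3.5(ii), this iterate is $(1+\theta)$-Lipschitz for $i<n$ and nonexpansive for $i\ge n$. Identify $\mathcal H$ isometrically with $\ell^2$. The range of $S_T$ then lies in $2\mathbb B$, and we take $Sx=\frac12S_T(2x)$.

The mapping $Q$ is a $2$-Lipschitz retraction onto the range of $\iota$. Since $\|\iota(0,0)\|\le1$, we have $\|\hat y(x)\|\le\|Qx\|\le7$ on $2\mathbb B$. The mappings $\iota,\hat y,\hat s$ do not depend on $T$, so one query to $T$ simulates one query to $S$. By Lemma 2.3, there is a $T$ for which the point $x=2z$ satisfies

$$\|T\hat y(x)-\hat y(x)\|\ge t:=1/(2n)$$

with probability at least $1/2$.

**Aspect 3.** *The residual.* Work on this event, and note that $t\le(\nu/\kappa)^J$. If $|\hat s(x)|\le\sigma_J/4$, Lemma 3.5(iii) gives $\|S_Tx-Qx\|\ge\kappa^Jt/2$. Otherwise, comparison of the last components gives

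$$\|S_Tx-Qx\|\ge\sigma_J/4\ge\nu^J\ge\kappa^Jt.$$

Also $\|S_Tx-Qx\|=\|QS_Tx-Qx\|\le2\|S_Tx-x\|$. In both cases,

$$\|Sz-z\|=\tfrac12\|S_Tx-x\|\ge\frac{\kappa^J}{16n}\ge\frac{N^{-1+\zeta}}{64}.\qquad\square$$

**Theorem 3.7.** *Suppose that $\{\theta_n\}$ is constant, or is nonincreasing with limit zero.*

*(i) For every $\delta\in(0,1)$, the bounds (1.3) hold whenever $\theta_p\le\bar\theta(\delta)$, where $p=\lceil N^{1-\delta}\rceil$.*

*(ii) If $\theta_n\to0$, then $E_N=O(1/N)$ if and only if $\theta_n=O(\log\log n/\log n)$.*

*Proof.* In (i), fixed points exist by [2, 3]. Apply Theorem 3.4 with $x_0=0$ and $\theta=\theta_p$. For the lower bound, apply Theorem 3.6 with $\theta=\theta_N$. Its mapping satisfies (1.1) because $\{\theta_n\}$ is nonincreasing.

By (i) with $\delta=1/2$, the sequence $NE_N$ is bounded if and only if $\gamma(\theta_n)\log n$ is bounded. The function $\gamma$ is increasing, and $\gamma(A\log\log n/\log n)\log n\to A$ for every $A>0$. This proves (ii). □

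The same construction has a geometric consequence. Wiśnicki [19] proved that, for bounded $C$ and $k<\sqrt2$, the fixed-point set of a uniformly $k$-Lipschitzian mapping is a Hölder retract of $C$. Let $\alpha(\theta)$ be the supremum of those $\alpha\le1$ for which an $\alpha$-Hölder retraction exists for every $H$, every bounded $C$ and every uniformly $(1+\theta)$-Lipschitzian $S$.

**Theorem 3.8.** *As $\theta\to0$, one has $\alpha(\theta)=1-(2+o(1))\gamma(\theta)$.*

*Proof.* For the lower estimate we track the exponent in the averaging argument of [19]. Put $k=1+\theta$, $\omega=\sqrt{k^2-1}<1$ and $r(x)=\sup_n\|S^nx-x\|$. Let $Px$ be the weak Banach limit of $\{S^nx\}$. Then $P$ is $k$-Lipschitz and $\|Px-x\|\le r(x)$. Identity (2.1) holds for this limit, and shift invariance gives $r(Px)\le\omega r(x)$.

Hence $P^i$ converges to a retraction $\mathcal R$ onto $\operatorname{Fix}(S)$, and

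$$\|\mathcal Rx-\mathcal Ry\|\le k^i\|x-y\|+\frac{2\omega^i\operatorname{diam}C}{1-\omega},\qquad\forall i\ge0.$$

Balancing the two terms gives the exponent $1-\log k/\log(k/\omega)=1-(2+o(1))\gamma(\theta)$.

For the upper estimate, take $a,K,\zeta$ from the proof of Theorem 3.6. For each $J\ge1$, define $S_Jx=\iota(P_{\mathbb B}\hat y(x),-\hat s(x))$ on $2\mathbb B$, where $P_{\mathbb B}$ is the metric projection. By Lemma 3.5, $S_J$ is uniformly $(1+\theta)$-Lipschitzian, and its fixed-point set is $\iota(\mathbb B\times\{0\})$.

Suppose that a retraction onto this set is $\alpha$-Hölder with constant $A_J$. For a unit vector $f$, divide the segment from $\iota(0,0)$ to $\iota(f,0)$ into $\lfloor(\kappa/\nu)^J\rfloor$ equal parts. Each has length at most $8(\nu/\kappa)^J$. Two consecutive division points have images whose first components differ by at least $(\nu/\kappa)^J$. By Lemma 3.5(iii), these images are at distance at least $\nu^J/2$. Since $\nu=(\nu/\kappa)^{1-\zeta}$, we get

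$$A_J\ge\tfrac1{16}(\kappa/\nu)^{J(\alpha-1+\zeta)}.$$

Now rescale $S_J$ and its domain by $1/J$, and take the product over $J$ in the Hilbert sum. This is a uniformly $(1+\theta)$-Lipschitzian self-mapping of a bounded closed convex set. An $\alpha$-Hölder retraction onto its fixed-point set induces one on each factor, by holding the other coordinates at fixed points. These retractions give $A_J=O(J)$. Therefore $\alpha\le1-\zeta\le1-(2-\delta)\gamma(\theta)$. □

Finally, a polynomial rate persists throughout the range in which fixed points are guaranteed. The proof is a finite version of Ma's angular argument [4].

**Theorem 3.9.** *For each $1\le k<\pi/2$ there are $A,\alpha>0$ and deterministic $N$-query methods such that*

$$\|Sz-z\|\le A N^{-\alpha}\operatorname{diam}C$$

*for every bounded $C$ and every uniformly $k$-Lipschitzian $S:C\to C$.*

*Proof.* Choose an integer $M\ge2$ with $\tau:=k(2/\pi+5/M)<1$. For $x\in C$ and $h\ge1$, put

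$$b_n=\frac1h\sum_{j<h}S^{n+j}x,\qquad v_h(x)^2=\frac1h\sum_{j<h}\|S^jx-b_0\|^2.$$

Let $h=Mh'$ be even, and put $r=v_h(x)$. Averaging shows that $\|S^{j+h/2}x-S^jx\|\le2r$ for some $j<h/2$. For $n\ge h$ it follows that

$$\|b_{n+1}-b_n\|=\|S^{n+h}x-S^nx\|/h\le4kr/h. \tag{3.14}$$

Put $y_{j,t}=(1-t)b_0+tS^jx$. In the Hilbert space of arrays with the mean-square norm, consider the curve

$$\Gamma(t)=(S^ny_{j,t}-b_n)_{h\le n<h+h',\ 0\le j<h},\qquad0\le t\le1.$$

It is $kr$-Lipschitz. Its endpoints are orthogonal, since $\Gamma(0)$ is independent of $j$ and $\Gamma(1)$ has mean zero in $j$. Radial projection shows that its length is at least $\frac\pi2\min_t\|\Gamma(t)\|$. Hence $\|\Gamma(t)\|\le(2/\pi+1/M)kr$ for some $t\in\{0,1/M,\dots,1\}$.

By (3.14), replacing every $b_n$ by $b_h$ adds at most $4kr/M$ to this norm. By (2.1), one of the $(M+1)h$ candidates $x'=S^hy_{j,t}$ therefore satisfies $v_{h'}(x')\le\tau r$. Testing all of them costs at most $5Mh^2$ evaluations.

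Start with $h=2M^i$ and repeat this step $i$ times. The cost is at most $40M^{2i+1}$, and the final point satisfies $\|Sz-z\|=2v_2(z)\le2\tau^i\operatorname{diam}C$. This proves the theorem with $\alpha=\log(1/\tau)/(2\log M)$. □

**Remark 3.10.** These results relate to earlier work as follows.

(i) The bounds in [8, 9] assume $\sum\theta_n<\infty$. Theorem 3.7 identifies the exact condition for the optimal rate, and that condition allows $\theta_n=1/\log(n+1)$.

(ii) Lower bounds for nonexpansive mappings, such as [12], have order $1/N$. Theorem 3.6 exceeds this order by a power of $N$ for each fixed small $\theta>0$. It also applies to the problem in [1], which contains the fixed-point problem as a special case.

(iii) In contrast with the bounds for general Lipschitz mappings in [13, 14], the residuals in Theorems 3.4 and 3.9 tend to zero under a fixed amount of expansion. This uses the control of the iterates in (1.1).

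(iv) The papers [4, 19] construct Hölder retractions. Theorem 3.8 determines the first correction term of the best possible exponent, including its constant.

## 4. Examples

**Example 4.1.** Let $\theta_n=(\log(n+1))^{-b}$ with $b>0$. If $b\ge1$, then $E_N$ has order $1/N$. If $b<1$, letting $\delta\to0$ in (1.3) gives

$$E_N=\frac1N\exp\Big[\Big(\frac2b+o(1)\Big)\frac{(\log N)^{1-b}}{\log\log N}\Big].$$

**Example 4.2.** Let $\{\theta_n\}$ be nonincreasing, with $\theta_n\sim A(\log\log n)^2/\log n$ for some $A>0$. Then $\gamma(\theta_n)\log n\sim A\log\log n$, and (1.3) gives

$$E_N=\frac{(\log N)^{2A+o(1)}}N .$$

**Example 4.3.** Suppose that $\theta_n=O(\log\log n/\log n)$ and that the hypotheses of [1, Theorem 3.6] hold. Then (1.2) converges strongly to the solution $x^*\in\operatorname{Fix}(S)$ of the hierarchical variational inequality considered there. Computing $x_{\lfloor\sqrt N\rfloor}$ takes at most $N$ evaluations of $S$. Start Algorithm 3.3 at this point, with budget $N$ and $\delta=1/2$, and call its output $z^{(N)}$. By (3.5),

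$$N\|Sz^{(N)}-z^{(N)}\|+\|z^{(N)}-x^*\|=O\big(\|x_{\lfloor\sqrt N\rfloor}-x^*\|\big).$$

The new sequence has the same strong limit, and its fixed-point residual is $o(1/N)$ after at most $2N$ evaluations of $S$.

## 5. Conclusions

On the unit ball of $\ell^2$, a small uniform expansion $\theta$ of the iterates lowers the optimal residual exponent by $(2+o(1))\theta/\log(1/\theta)$. When the expansion bounds decrease to zero, the rate $O(1/N)$ survives exactly up to the order $\log\log n/\log n$.

The constants in our upper bounds are very large, so the algorithms establish complexity bounds and are not proposed for numerical use. We have not determined the exact exponent for a fixed $k\in(1,\pi/2)$.
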